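# A SHORT PROOF THAT THE MEAN VARIANCE EMBEDDING PRESERVES SCALARIZATION OPTIMAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The embedding technique replaces a dynamic mean-variance (MV) problem by a one-parameter family of quadratic problems, whose solutions need not all be MV optimal. Tse, Forsyth and Li [6] proved that, if the achievable expected values are bounded above, then any selection of one exact solution for each real parameter has the same scalarization optimal points (SOPs) as the whole achievable set. In this paper, we derive their theorem in a few lines from one known inequality, obtained by completing a square. The inequality is applied at an arbitrary point, so the proof never requires an MV optimal point to exist. Consequently, the bound on the expected value can be dropped. We illustrate the result with an example in which this bound fails.

**Key words.** mean variance, embedding, scalarization optimization, spurious points

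**AMS subject classifications.** 90C29, 91G80

## 1. Introduction.

This paper gives a short proof that the scalarization optimal points of a mean-variance (MV) problem can be recovered from the output of the embedding technique [4, 9]. We begin by recalling why such a result is needed.

A trader who must sell a block of shares wants the proceeds to have a large expected value $\mathcal E$ and a small variance $\mathcal V$. A common compromise is to minimize $\mu\mathcal V-\mathcal E$ for a weight $\mu>0$. Because the variance contains the square of an expectation, this objective is not suited to dynamic programming. The embedding technique minimizes $\mathcal V+\mathcal E^2-\gamma\mathcal E$ instead, for each real $\gamma$. The new objective is the expectation of a quadratic function of the proceeds.

Two difficulties arise. An embedded solution may be *spurious*, meaning that it minimizes $\mu\mathcal V-\mathcal E$ for no $\mu>0$. In addition, an algorithm returns only one solution for each $\gamma$, so it might miss points which are not spurious.

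The main theorem of Tse, Forsyth and Li [6, Theorem 5.4] resolves both difficulties, assuming that the achievable expected values are bounded above. Let $\mathcal Y$ be the set of achievable pairs $(\mathcal V,\mathcal E)$, and let $\mathcal Y_Q^\dagger$ contain one embedded solution for each $\gamma$. The theorem states that $\mathcal Y_Q^\dagger$ and $\mathcal Y$ have the same scalarization optimal points (SOPs). Discrete sampling of $\gamma$, which we do not consider, is studied in [2].

The only earlier proof of the full theorem known to us is the one in [6], which uses nine preliminary results. It establishes that an MV optimal point exists, shows by a concavity argument that this point solves an embedded problem, and proves uniqueness by a second calculation. It then compares $\mathcal Y$ with the set of all embedded solutions, and that set with $\mathcal Y_Q^\dagger$.

The algebra which replaces these steps is not new. Lai, Xing and Chen [3, §3.1] complete a square at an MV optimal point, and obtain the embedding property and uniqueness together. They note that their argument assumes that the optimum is attained. Nested formulations, with an outer minimization over one parameter, appear in [1, 7, 8]. Closest to this paper is the work of Xia and Ma on finite Markov decision processes. In that setting, our inequality (3.4) is inequality (24) of [7], with the "pseudo mean" set equal to the mean of the policy being compared. The same improvement step underlies the iteration in [8], and it has the form of a proximal step [5] in the mean.

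Our contribution is the observation that this one inequality, used at every point rather than only at an optimal one, gives the whole theorem.

- We prove both inclusions of [6, Theorem 5.4] directly from the definitions. The same proof gives Theorems 4.4, 4.7 and 4.8 of [6].
- We eliminate the step which establishes the existence of an MV optimal point. That step would remain even if the proof in [6] were shortened using [3].
- As a result, the theorem holds without any bound on the expected value.

## 2. Mean Variance Objective Sets.

We use the notation of [6]. Suppose that each admissible strategy $v(\cdot)$ produces a square integrable terminal payoff $B(T)$. The **achievable MV objective set** is

$$
\mathcal Y=\big\{(Var_{v(\cdot)}[B(T)],\,E_{v(\cdot)}[B(T)]) : v(\cdot)\text{ admissible}\big\}. \tag{2.1}
$$

The underlying dynamics play no further role. We use only the following property.

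ASSUMPTION 2.1. *The set $\mathcal Y\subseteq\mathbf R^2$ is non-empty, and $\mathcal V\ge0$ for all $(\mathcal V,\mathcal E)\in\mathcal Y$.*

Assumption 4.1 of [6] requires, in addition, that $\mathcal E\le C_E$ on $\mathcal Y$ for some constant $C_E$. In what follows, a bar denotes closure.

DEFINITION 2.1. *For a non-empty set $\mathcal X\subseteq\bar{\mathcal Y}$ and $\mu>0$, let*

$$
\mathcal S_\mu(\mathcal X)=\Big\{(\mathcal V_*,\mathcal E_*)\in\bar{\mathcal X}:\ \mu\mathcal V_*-\mathcal E_*=\inf_{(\mathcal V,\mathcal E)\in\mathcal X}(\mu\mathcal V-\mathcal E)\Big\}. \tag{2.2}
$$

*The elements of $\mathcal S(\mathcal X)=\bigcup_{\mu>0}\mathcal S_\mu(\mathcal X)$ are the* **SOPs with respect to** $\mathcal X$. *We write $\mathcal Y_P=\mathcal S(\mathcal Y)$.*

The infimum in (2.2) may be $-\infty$, and $\mathcal S_\mu(\mathcal X)$ may be empty.

DEFINITION 2.2. *For $\gamma\in\mathbf R$, let*

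$$
\mathcal Y_{Q(\gamma)}=\Big\{(\mathcal V_*,\mathcal E_*)\in\bar{\mathcal Y}:\ \mathcal V_*+\mathcal E_*^2-\gamma\mathcal E_*=\inf_{(\mathcal V,\mathcal E)\in\mathcal Y}(\mathcal V+\mathcal E^2-\gamma\mathcal E)\Big\}. \tag{2.3}
$$

*The* **embedded MV set** *is $\mathcal Y_Q=\bigcup_{\gamma\in\mathbf R}\mathcal Y_{Q(\gamma)}$. A* **computed MV set** *$\mathcal Y_Q^\dagger$ is formed by choosing one point, arbitrarily, from each $\mathcal Y_{Q(\gamma)}$.*

REMARK 2.1 (The Sets are Well Defined). *A continuous function has the same infimum over a set and over its closure. Hence the infima in (2.2) and (2.3) may be taken over $\bar{\mathcal X}$ and $\bar{\mathcal Y}$. The objective in (2.3) equals $\mathcal V+(\mathcal E-\gamma/2)^2-\gamma^2/4$, which has compact sublevel sets in $\bar{\mathcal Y}$ because $\mathcal V\ge0$. Thus each $\mathcal Y_{Q(\gamma)}$ is non-empty, as the definition of $\mathcal Y_Q^\dagger$ presupposes.*

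## 3. Preservation of SOP Using Any Selection of Embedded Points.

Both $\mathcal Y_Q$ and $\mathcal Y_Q^\dagger$ are subsets of $\bar{\mathcal Y}$ which meet every $\mathcal Y_{Q(\gamma)}$. This is all that the proof needs, so we treat them together.

THEOREM 3.1. *Under Assumption 2.1, let $\mathcal X\subseteq\bar{\mathcal Y}$ contain a point of $\mathcal Y_{Q(\gamma)}$ for every $\gamma\in\mathbf R$. Then, for every $\mu>0$,*

$$
\mathcal S_\mu(\mathcal X)=\mathcal S_\mu(\mathcal Y)\subseteq\mathcal X. \tag{3.1}
$$

*In particular, for every computed MV set $\mathcal Y_Q^\dagger$,*

$$
\mathcal S(\mathcal Y_Q^\dagger)=\mathcal S(\mathcal Y_Q)=\mathcal S(\mathcal Y)=\mathcal Y_P. \tag{3.2}
$$

*Proof.* Take any $(\mathcal V,\mathcal E)\in\bar{\mathcal Y}$. Set $\gamma=1/\mu+2\mathcal E$ and choose $(\mathcal V',\mathcal E')\in\mathcal X\cap\mathcal Y_{Q(\gamma)}$, so that

$$
\mathcal V'+\mathcal E'^2-\gamma\mathcal E'\ \le\ \mathcal V+\mathcal E^2-\gamma\mathcal E. \tag{3.3}
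$$

Adding $\mathcal E^2$ to both sides and multiplying by $\mu$, we obtain

$$
\mu\mathcal V'-\mathcal E'+\mu(\mathcal E'-\mathcal E)^2\ \le\ \mu\mathcal V-\mathcal E. \tag{3.4}
$$

Thus, for the objective in (2.2), every point of $\bar{\mathcal Y}$ is matched or improved by a point of $\mathcal X$. Since $\bar{\mathcal X}\subseteq\bar{\mathcal Y}$, the infima over $\mathcal X$ and $\mathcal Y$ are equal, and $\mathcal S_\mu(\mathcal X)\subseteq\mathcal S_\mu(\mathcal Y)$.

Conversely, if $(\mathcal V,\mathcal E)\in\mathcal S_\mu(\mathcal Y)$, then also $\mu\mathcal V-\mathcal E\le\mu\mathcal V'-\mathcal E'$. Together with (3.4), this forces $\mathcal E'=\mathcal E$, and then $\mathcal V'=\mathcal V$. Hence $(\mathcal V,\mathcal E)$ lies in $\mathcal X$ and attains the common infimum, so it belongs to $\mathcal S_\mu(\mathcal X)$. This proves (3.1), and taking the union over $\mu>0$ gives (3.2). ∎

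Equation (3.2) contains Theorems 4.7 and 5.4 of [6].

REMARK 3.1 (Embedding and Uniqueness). *When $\mathcal X=\mathcal Y_Q$, the point $(\mathcal V',\mathcal E')$ can be any element of $\mathcal Y_{Q(\gamma)}$. The last paragraph of the proof therefore shows that*

$$
\mathcal Y_{Q(1/\mu+2\mathcal E)}=\{(\mathcal V,\mathcal E)\}\qquad\text{whenever }(\mathcal V,\mathcal E)\in\mathcal S_\mu(\mathcal Y)=\mathcal S_\mu(\mathcal Y_Q). \tag{3.5}
$$

*This recovers the embedding property of [4, 9], in the form of [6, Theorem 4.4], and the uniqueness property of [3, §3.1] and [6, Theorem 4.8].*

REMARK 3.2 (Geometric Interpretation). *Draw the line of slope $\mu$ through $(\mathcal V,\mathcal E)$. Our choice of $\gamma$ makes a level curve of the embedded objective, which is a parabola, tangent to this line at $(\mathcal V,\mathcal E)$. Every embedded solution for this $\gamma$ lies on or inside the parabola. It is therefore either the point $(\mathcal V,\mathcal E)$ itself or a point strictly on the better side of the line.*

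## 4. Unbounded Expected Value: an Example.

In this section we illustrate Theorem 3.1 in a case which the argument of [6] does not cover. Let

$$
\mathcal Y=\{(0,0)\}\cup\{(t+1,\,t):t\ge0\}. \tag{4.1}
$$

On the ray, $\mu\mathcal V-\mathcal E=\mu+(\mu-1)t$. This is positive if $\mu\ge1$ and unbounded below if $\mu<1$. Hence $\mathcal S_\mu(\mathcal Y)=\{(0,0)\}$ for $\mu\ge1$, while $\mathcal S_\mu(\mathcal Y)$ is empty for $\mu<1$. Thus $\mathcal Y_P=\{(0,0)\}$.

The embedded objective is $0$ at the origin and $1+t^2-(\gamma-1)t$ on the ray. For $\gamma<3$, its only minimizer is the origin. For $\gamma>3$, its only minimizer is the point with $t=(\gamma-1)/2$. At $\gamma=3$, the origin ties with $(2,1)$. Choosing the origin at the tie gives

$$
\mathcal Y_Q^\dagger=\{(0,0)\}\cup\{(t+1,\,t):t>1\}. \tag{4.2}
$$

Every point of (4.2) except the origin is spurious. The calculation made for (4.1) also gives $\mathcal S(\mathcal Y_Q^\dagger)=\{(0,0)\}$, in agreement with Theorem 3.1.

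In contrast, consider $\mathcal X=\{(0,0),(2,1)\}$. This set satisfies $\mathcal Y_P\subseteq\mathcal X\subseteq\mathcal Y_Q$, yet the spurious point $(2,1)$ belongs to $\mathcal S_\mu(\mathcal X)$ for $0<\mu\le1/2$. So a set can contain all the MV optimal points and still have additional SOPs. The proof in [6] excludes this possibility by using an optimal point for every $\mu$. Applying (3.4) at arbitrary points excludes it whether or not optimal points exist.

## 5. Conclusion.

For any non-empty achievable MV set, choosing one exact embedded solution for each real $\gamma$ preserves the SOPs for every weight $\mu>0$. The achievable set need not be convex, closed or bounded. The reason is that, starting from any point $(\mathcal V,\mathcal E)$ in its closure, the embedded problem with $\gamma=1/\mu+2\mathcal E$ returns either that point or one with a strictly smaller scalarized objective.
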